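# Lagrangian Dual Flows with Noise Solve Bounded Semidefinite Relaxations of Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based guidance can stall at an infeasible local minimum of the constraint violation. The existing guarantee for Lagrangian Dual Flows (LDF) excludes such points by a rank assumption along the trajectory. We give a global analysis for quadratic constraints, convex or not, without this assumption. Run LDF in continuous time with a Lipschitz model drift, arbitrarily small Brownian noise, and dual gain $(1-t)^{-p}$ with $p>2$. If Shor's semidefinite relaxation is bounded, then almost surely either the time-averaged moments of the trajectory approach its solution set, or the rescaled multiplier converges to a certificate of infeasibility. This holds from every initial point, and the averaged residual converges at an algebraic rate with constants polynomial in the problem size. The flow forms no matrix and computes no eigenvector. When the relaxation is exact, the averaged sample converges to the true solution. A quadratic cost may be included, and under a nondegeneracy condition at its optimum the constrained coordinates converge without averaging. The exponent is sharp: for $1\le p\le2$, an example with an exact relaxation traps LDF with positive probability, as it does penalty and pseudoinverse guidance.

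## 1 Introduction

A pre-trained flow matching model (Lipman et al., 2023) is often asked for samples that satisfy constraints it never saw in training. Many of these constraints are quadratic and nonconvex. Examples include prescribed distances, rotation matrices, intensity measurements, bilinear dynamics, and clearance from spherical obstacles.

Kurtz and Davydov (2026) proposed Lagrangian Dual Flows for such tasks. A multiplier integrates the residual $g(x_t)$ with gain $(1-t)^{-p}$ and acts on the sample through one vector-Jacobian product. They prove feasibility at $p=2$, provided that the trajectory is bounded, the Jacobian $J_g$ keeps full row rank, and $J_gJ_g^\top$ stays near a fixed matrix. They leave $p>2$ open.

The rank assumption removes the main difficulty of nonconvex constraints. At an infeasible local minimum of $\|g\|^2$ we have $J_g^\top g=0$ and $g\ne0$, so the assumption forbids exactly the points where guidance gets stuck. It also fails whenever there are more constraints than variables. This leaves a basic question: can a dual variable solve problems that a penalty cannot?

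We show that it can. For $p>2$, the multiplier turns every infeasible local minimum of a feasible quadratic system into an unstable point. Instability alone would still allow the trajectory to wander, so our main result is global. With noise, a single trajectory solves the semidefinite relaxation of Shor (1987) in time average. The flow therefore inherits exact recovery theorems for that relaxation while evolving only the sample and its multipliers.

Our contributions, all for quadratic constraints and noisy continuous-time dynamics, are the following.

- For $p>2$ and a bounded relaxation, LDF solves the relaxation or certifies its infeasibility, with polynomial constants (Theorem 1). If the relaxation is exact, the averaged sample converges to the true solution (Corollary 2).
- With a quadratic cost and a nondegenerate optimality certificate, the constrained coordinates converge to the global optimum without averaging (Theorem 3).
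- For $p>2$, even without boundedness, the flow almost surely does not converge to an infeasible point of a feasible system (Proposition 4).
- For $1\le p\le2$ the flow can be trapped, as can penalty and pseudoinverse guidance with any gain schedule (Proposition 5).

We make no claim about the conditional distribution of samples, the noiseless flow, or time discretization.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 applies them, and Section 6 concludes. Proofs are in Appendix A.

## 2 Related Work

**Constrained generation.** Besides LDF, nonlinear constraints have been enforced by projection (Utkarsh et al., 2025) and by landing terms (Jeon et al., 2026). Huan et al. (2026) use a multiplier to control the probability of feasibility. Our concern is what happens when local correction leads to an infeasible point.

**Primal-dual dynamics.** Gradient descent-ascent on a Lagrangian goes back to Arrow et al. (1958) and Platt and Barr (1987). Its global theory relies mainly on convexity-type hypotheses (Cherukuri et al., 2017). Recent nonconvex work studies local stability (Centorrino et al., 2026), and a recent infeasible-start method assumes a Polyak–Łojasiewicz inequality for the violation (Li and Milz, 2026). The idea that multipliers destabilize traps appears in analog computing (Ercsey-Ravasz and Toroczkai, 2011; Leleu et al., 2019). We know of no earlier proof that such dynamics, run in the original variables, solve the semidefinite relaxation.

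**Constraints in expectation.** Cotter et al. (2019) obtain mixtures that satisfy nonconvex constraints on average, given an oracle that approximately minimizes the Lagrangian. Chamon et al. (2024) analyze primal-dual Langevin sampling under convexity or log-Sobolev assumptions. We use no minimization oracle, and our Lagrangian may be unbounded below.

**Semidefinite programming with little memory.** The factorization of Burer and Monteiro (2003) has no spurious local minima at rank about $\sqrt{2m}$, for $m$ regular constraints and generic costs (Boumal et al., 2016). That rank cannot be substantially lowered in general (Waldspurger and Waters, 2020). Other methods save memory by repeatedly computing extreme eigenvectors (Ding et al., 2021; Shinde et al., 2021). We do not improve their running times. We show that a rank-one gradient flow needs no such subroutine.

**Escape from saddles.** Our escape lemma adapts the two-trajectory argument of Jin et al. (2017). Here the function being descended reacts to the trajectory, and the trajectory can make very large excursions. Most of our analysis deals with these two effects.

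## 3 Background

*Stochastic sampling.* A flow matching velocity $v$ defines a family of stochastic samplers (Albergo et al., 2023),

$$
dx_t=b(x_t,t)\,dt+\sigma_t\,dW_t,\qquad b(x,t)=v(x,t)+\frac{\sigma_t^2}{2}\,\frac{t\,v(x,t)-x}{1-t}.
$$

For the exact velocity of the linear interpolation, they have the same marginals as the ODE. We use only growth and Lipschitz bounds on $b$.

*Constraints.* The constraint is $g(x)=0$, with $g:\mathbb R^n\to\mathbb R^m$. We also allow a cost $f$, such as the squared distance to a reference sample. Pure feasibility is the case $f\equiv0$. Both functions depend only on $y=\Pi x$, where $\Pi$ is an orthogonal projector, so the model can retain control of the other coordinates.

*The relaxation.* Shor's relaxation replaces a point by a probability measure $\nu$ on the range of $\Pi$ with finite second moments:

$$
f^\star=\min_\nu\ \{\mathbb E_\nu f\ :\ \mathbb E_\nu g=0\}. \tag{1}
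$$

For quadratic $f$ and $g$, only the mean $y_\nu$ and the second moment $X\succeq y_\nu y_\nu^\top$ matter. Every such pair comes from a Gaussian, so (1) is a semidefinite program. We call it *exact* if its only solution is a point mass. That point is then feasible and globally optimal.

## 4 Dual Flows as Semidefinite Solvers

We first compare the behavior of a penalty and a multiplier near an infeasible stationary point $x^\circ$. Write $r=g(x^\circ)\neq0$, so that $J_g(x^\circ)^\top r=0$.

*Penalty method.* The Hessian of $\frac12\|g\|^2$ at $x^\circ$ is $J_g^\top J_g+\nabla^2(r^\top g)$. The first term can hide negative curvature in the second. Increasing the penalty scales both terms equally.

*Dual method.* While the sample stays near $x^\circ$, the multiplier grows like $(1-t)^{1-p}r$. This amplifies only $\nabla^2(r^\top g)$. The restoring feedback through the multiplier acts at rate $(1-t)^{-p/2}$, which is of smaller order exactly when $p>2$. Moreover, if the quadratic $r^\top g$ were convex, then $x^\circ$ would minimize it with value $\|r\|^2>0$, and no feasible point could exist. A feasible system therefore always has an unstable direction at $x^\circ$.

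### 4.1 The Method

Fix $p>2$ and $c\ge0$, and set

$$
G_t=(1-t)^{-p},\qquad a_t=(1-t)^{-q},\qquad q=\frac{5p-4}{6}.
$$

Then $p/2<q<p-1$. Starting from $\lambda_0=0$, consider

$$
\begin{aligned}
dx_t&=\Big[b(x_t,t)-a_t\nabla f(x_t)-J_g(x_t)^\top\big(\lambda_t+c\,g(x_t)\big)\Big]dt+\sigma_t\,dW_t,\\
\dot\lambda_t&=G_t\,g(x_t).
\end{aligned} \tag{2}
$$

For $f\equiv0$, this is the correction of Kurtz and Davydov applied to a stochastic sampler. Let $y_t=\Pi x_t$, and define the *occupation measure* $\nu_t$ by

$$
\mathbb E_{\nu_t}\varphi=\frac{\int_0^t a_u\,\varphi(y_u)\,du}{\int_0^t a_u\,du}.
$$

> **Algorithm 1: Averaged dual flow**
>
> 1. Draw $x_0\sim\mathcal N(0,I_n)$ and set $\lambda_0=0$.
> 2. Integrate (2) to a time $t$ near $1$, maintaining $\bar y_t=\mathbb E_{\nu_t}y$.
> 3. Return $\bar y_t+(I-\Pi)x_t$.

*Computational cost.* The state consists of $O(n+m)$ numbers. A drift evaluation uses the model, $\nabla f$, and one evaluation and vector-Jacobian product of $g$. The second moment of $\nu_t$ is never stored.

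### 4.2 Theoretical Analysis

Our assumptions concern the problem data only. Let $B\ge1$ and $k\ge0$ be constants.

- **(H1)** *Quadratic data:* $f$ and the components of $g$ are polynomials of degree at most two in $\Pi x$.
- **(H2)** *Model drift:* $b$ is continuous on $\mathbb R^n\times[0,1)$, and
$$
\|b(x,t)-b(x',t)\|\le\frac{B\|x-x'\|}{1-t},\qquad \|\Pi b(x,t)\|\le\frac{B(1+\|\Pi x\|)}{1-t}.
$$
- **(H3)** *Noise:* $\sigma_t$ is deterministic and continuous, with $B^{-1}(1-t)^k\le\sigma_t\le B$.
- **(H4)** *Bounded relaxation:* some $\omega\in\mathbb R^m$ satisfies $\omega^\top g(x)\ge\|\Pi x\|^2-B$ for all $x$.

Assumption (H2) covers bounded Lipschitz velocities and also permits a singularity at $t=1$. Assumption (H4) can be arranged by adding a ball constraint (Section 4.3).

Under (H4), a bound on $\mathbb E_\nu g$ bounds the second moments of $\nu$. Hence the convex set of all vectors $\mathbb E_\nu g$ is closed, and (1) has a solution whenever it is feasible. Let $r^\star$ be the point of this set nearest to the origin. Then

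$$
{r^\star}^{\!\top}\big(g(x)-r^\star\big)\ge0\qquad\text{for all }x. \tag{3}
$$

The relaxation is feasible exactly when $r^\star=0$. Otherwise (3) certifies that $g$ has no zero.

*Main result.* Fix any initial point $x_0$. Let $D\ge2$ be an upper bound on $n$, $m$, $B$, $c$, $\|\omega\|$, $\|x_0\|$, and the absolute values of the coefficients of $f$ and $g$.

**Theorem 1 (The flow solves the relaxation).** *Assume (H1)–(H4), $p>2$, and $0<\alpha<(p-2)/12$. Almost surely, (2) has a solution on $[0,1)$. There is $C=C(p,k,\alpha)$ such that, with probability at least $1-1/D$, the following hold for all $t\in[1/2,1)$:*

$$
\mathbb E_{\nu_t}\|y\|^2\le D^C,
$$

$$
\big\|\mathbb E_{\nu_t}g-r^\star\big\|+\big\|(p-1)(1-t)^{p-1}\lambda_t-r^\star\big\|\le D^C(1-t)^\alpha,
$$

*and, if $r^\star=0$,*

$$
\mathbb E_{\nu_t}f\le f^\star+D^C(1-t)^\alpha .
$$

Since $D$ may be taken arbitrarily large, these bounds hold almost surely with a finite random constant in place of $D^C$. Conditioning on $x_0$ gives the same conclusion for a Gaussian initial point.

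**Corollary 2 (Exact recovery).** *Under the assumptions of Theorem 1, suppose that (1) is feasible. Let $M$ be a matrix and $y^\star$ a point such that $My=My^\star$ almost surely under every solution of (1). Then, almost surely,*

$$
\mathbb E_{\nu_t}\|M(y-y^\star)\|^2\to0\qquad\text{as }t\to1^-.
$$

*In particular, if (1) is exact with solution $y^\star$, then $\bar y_t\to y^\star$ and $\min_{u\le t}\|g(x_u)\|\to0$.*

With the standard nondegenerate certificate of exactness, averaging is unnecessary.

**Theorem 3 (Convergence of the trajectory).** *Assume (H1)–(H4) and $p>2$. Suppose that $y^\star=\Pi y^\star$ and $\lambda^\star$ satisfy*

$$
g(y^\star)=0,\qquad \nabla f(y^\star)+J_g(y^\star)^\top\lambda^\star=0.
$$

*Suppose also that $J_g(y^\star)$ has full row rank and that $\nabla^2(f+{\lambda^\star}^{\!\top}g)$ is positive definite on the range of $\Pi$. Then, from every initial point, $y_t\to y^\star$ and $\lambda_t/a_t\to\lambda^\star$ almost surely.*

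The rank condition is imposed at one point only. The feasible set may be disconnected, and there may be exponentially many other local minimizers.

When the relaxation is not exact, feasibility on average does not imply feasibility of a sample. Convergent runs are nevertheless correct, even without (H4).

**Proposition 4 (No infeasible limits).** *Assume (H1)–(H3), $p>2$, and that $g$ has a zero. With probability one, $y_t$ does not converge to an infeasible point as $t\to1^-$.*

*The role of $p$.* Take $n=1$, $b\equiv0$, $f\equiv0$, a constant $\sigma>0$, $x_0\sim\mathcal N(0,1)$, and

$$
g(x)=\big(x^2-1,\ \sqrt{3/8}\,(x-1)\big). \tag{4}
$$

Assumptions (H1)–(H4) hold. The relaxation is exact, since $\mathbb E x^2=\mathbb E x=1$ forces $x=1$. Thus $\bar y_t\to1$ almost surely for every $p>2$.

**Proposition 5 (Traps).** *In this example, each of the following events has positive probability.*

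1. *For $1\le p\le2$ and any $c\ge0$, the flow (2) converges to a point of $(-1,-1/2)$.*
2. *For any locally Lipschitz gain $\gamma\ge0$ on $\mathbb R\times[0,1)$, the solution of $dx_t=-\gamma(x_t,t)J_g^\top g\,dt+\sigma\,dW_t$ stays in $(-1,-1/2)$ for all $t<1$.*

The second part covers penalty schedules and pseudoinverse corrections, since here $J_g^\dagger g=J_g^\top g/\|J_g\|^2$. On $n$ independent copies of (4), LDF with $p\le2$ succeeds with probability exponentially small in $n$. For $p>2$ its average still converges to the solution almost surely.

### 4.3 Inequality Constraints

We write a quadratic inequality $h_i(x)\le0$ as $h_i(x)+\varsigma_i^2=0$. The slack $\varsigma_i$ becomes another constrained coordinate, with zero model drift and its own noise. This differs from the soft projection of Kurtz and Davydov, and it keeps the system quadratic. In (1), the new constraint amounts to $\mathbb E_\nu h_i\le0$.

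Suppose that $\omega^\top g+{\omega'}^{\top}h\ge\|\Pi x\|^2-B$ for some $\omega$ and some $\omega'\ge0$. This is automatic if a ball constraint is present. A large multiple of the corresponding combination of lifted constraints, plus $\sum_i(h_i+\varsigma_i^2)$, then verifies (H4). Theorem 1 applies, and in Corollary 2 we can choose $M$ to discard the slacks.

## 5 Examples

The following are consequences of the theory, for any drift and noise satisfying (H2)–(H3) and any $p>2$. The first two use $f\equiv0$.

**Distance geometry.** Unknown points in $\mathbb R^d$ must have prescribed distances along the edges of a graph that also contains fixed anchors. Suppose every point is joined by a path to an anchor. The sum of the squared-distance constraints then has a positive definite quadratic part, which gives (H4).

Following So and Ye (2007), call the instance *uniquely localizable* if it has exactly one realization in every $\mathbb R^{d'}$, $d'\ge d$, with the anchors padded by zeros. A feasible $\nu$ realizes the distances in a finite-dimensional subspace of $L^2(\nu;\mathbb R^d)$, with constant anchors. Unique localizability forces every point to be constant, so (1) is exact. Algorithm 1 therefore converges to the true configuration on every such instance, whatever local minima its squared violation has.

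**Phase retrieval.** Fix a nonzero $x^\star\in\mathbb R^n$, draw independent $\phi_i\sim\mathcal N(0,I_n)$, and let $\beta_i=(\phi_i^\top x^\star)^2$ for $i\le m$. Candès and Li (2014) prove that, for universal constants $c_0,c_1>0$ and $m\ge c_0n$, with probability $1-O(e^{-c_1m})$ the only $X\succeq0$ with $\phi_i^\top X\phi_i=\beta_i$ for all $i$ is $x^\star{x^\star}^{\!\top}$.

Impose the constraints $(\phi_i^\top x)^2=\beta_i$, whose sum gives (H4). Fix the sign by also imposing $\phi_1^\top x=\sqrt{\beta_1}$, and choose the sign of $x^\star$ accordingly. On the event above, every feasible $\nu$ has $x=\theta x^\star$ with $\mathbb E\theta^2=\mathbb E\theta=1$. Hence (1) is exact, and the averaged flow recovers $x^\star$ from every initial point.

**Binary constraints.** For $g_i=x_i^2-1$, all $2^n$ feasible points are local minimizers of any cost. Assumption (H4) and the rank condition are automatic. Theorem 3 shows that the trajectory finds the global minimizer whenever its Lagrangian Hessian is positive definite.

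Theorem 1 remains useful without exactness. With an independent scalar Brownian motion $W'$, the vector $(\int_0^ta_u\,du)^{-1/2}\int_0^t\sqrt{a_u}\,y_u\,dW'_u$ is, given the trajectory, a centered Gaussian with covariance $\mathbb E_{\nu_t}yy^\top$. This represents a semidefinite solution by a sample, as in Shinde et al. (2021). For Max-Cut with nonnegative weights, its signs attain the expected ratio $0.878$ of Goemans and Williamson (1995) as $t\to1^-$.

## 6 Conclusion

For quadratic constraints, a dual variable changes which problems guidance can solve. With noise and $p>2$, LDF solves every bounded Shor relaxation in time average, and it recovers the true solution when the relaxation is exact. At $p=2$ it can fall into the same trap as a penalty.

Several questions remain. We do not know whether a random initial point can replace the Brownian noise, or whether the unaveraged trajectory converges for exact systems with more constraints than variables. We have also not optimized the exponent in Theorem 1 or analyzed a numerical integrator.

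## A Proofs

We write $U\lesssim V$ if $U\le D^CV$, where $C$ depends only on $p$ and $k$ and may change between lines. Define

$$
\delta_t=1-t,\qquad \Gamma_t=\delta_t^{1-p},\qquad s_t=\delta_t^{1-p/2},\qquad w_t=1+\|y_t\|^2 .
$$

These scales satisfy

$$
\Gamma_t\delta_t=G_t\delta_t^2=\Gamma_t^2/G_t=s_t^2,\qquad a_t\delta_t=s_t^{5/3},\qquad 1/\delta_t\le a_t\le\Gamma_t .
$$

Let $L_t=a_tf+\lambda_t^\top g$. Its Hessian $H_t$ does not depend on $x$.

For $j\ge0$, let $T_j=[1-2^{-j},1-2^{-j-1})$. A subscript $j$ on a deterministic scale denotes its value at the left endpoint of $T_j$. Divide $T_j$ into $\lceil s_j^{3/2}\rceil$ equal *windows* of length $\Delta_j$. Then

$$
\tfrac14\delta_js_j^{-3/2}\le\Delta_j\le\delta_js_j^{-3/2},\qquad G_j\Delta_j^2\le1/s_j. \tag{5}
$$

Given $\kappa\in(0,1)$, call a window $I\subset T_j$ *quiet* if the solution exists throughout $I$ and

$$
\int_Iw_t\,dt\le\kappa s_j\Delta_j .
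$$

### A.1 The Escape Lemma

The lemma says that the Lagrangian is nearly convex whenever the sample is not making a large excursion. It does not use (H4).

**Lemma 6.** *Assume (H1)–(H3) and $p>2$. There are $\kappa\ge D^{-C}$ and $1\le j_0\le C\log D$ such that, with probability at least $1-1/(2D)$, every quiet window $I\subset T_j$ with $j\ge j_0$ satisfies*

$$
\lambda_{\min}(H_t)\ge-2j^2/\Delta_j\qquad\text{for all }t\in I.
$$

*Proof.* Fix a window $I\subset T_j$ with left endpoint $t_0$, and write $\Delta=\Delta_j$.

**Step 1 (Freezing the Hessian).** On $I$ we have $\|\dot\lambda_t\|+\dot a_t\lesssim G_jw_t$. If $I$ is quiet, (5) gives

$$
\|H_t-H_{t_0}\|\lesssim\kappa G_js_j\Delta\le\kappa/\Delta. \tag{6}
$$

We take $\kappa$ small enough that the left side is at most $1/\Delta$. It then suffices to bound the probability that $I$ is quiet and

$$
\eta:=-\lambda_{\min}(H_{t_0})\ge j^2/\Delta.
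$$

Condition on the past at $t_0$ and assume this inequality. Let $\mathbf e$ be a unit eigenvector for $-\eta$. It lies in the range of $\Pi$.

**Step 2 (Varying one Gaussian variable).** Set $\xi=\mathbf e^\top(W_{t_0+\Delta}-W_{t_0})/\sqrt\Delta$, a standard normal variable. The process

$$
\int_{t_0}^t\sigma_u\,dW_u-\frac{\xi\,\mathbf e}{\sqrt\Delta}\int_{t_0}^t\sigma_u\,du,\qquad t\in I,
$$

is jointly Gaussian with $\xi$ and uncorrelated with it, hence independent of it. Condition on this process too. Since the noise is additive, the solution on $I$ is now a function of $\xi$ alone.

Suppose that two values $\xi,\xi'$ both make $I$ quiet. Mark the second solution by primes, and let

$$
V_t=\big(x_t-x_t',\ (\lambda_t-\lambda_t')/\sqrt{G_j}\big).
$$

For quadratic data,

$$
\nabla L_t(x)-\nabla L_t'(x')=H_t(x-x')+J_g(x')^\top(\lambda_t-\lambda_t'),
$$

$$
g(x)-g(x')=J_g\big(\tfrac{x+x'}2\big)(x-x').
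$$

Consequently $V_{t_0}=0$ and

$$
\dot V_t=\left[\begin{pmatrix}-H_{t_0}&0\\0&0\end{pmatrix}+P_t\right]V_t+\frac{(\xi-\xi')\sigma_t}{\sqrt\Delta}\begin{pmatrix}\mathbf e\\0\end{pmatrix} \tag{7}
$$

for a measurable matrix $P_t$ with

$$
\|P_t\|\lesssim\frac\kappa\Delta+\frac1{\delta_j}+(w_t+w_t')+\sqrt{G_j(w_t+w_t')}.
$$

The four terms come from (6), the model drift, the penalty, and the primal-dual coupling.

Since $w_t\ge1$, quietness implies $1/s_j\le\kappa$. Quietness, (5), and Cauchy–Schwarz therefore give $\int_I\|P_t\|\,dt\lesssim\sqrt\kappa$. Fix $\kappa=D^{-C}$ so that this integral is at most $1/4$.

**Step 3 (Separation).** Without $P_t$, the propagator of (7) from $u$ to $t$ has norm $e^{\eta(t-u)}$, attained on the eigenvector $(\mathbf e,0)$. By the Dyson series, adding $P_t$ changes it by at most $(e^{1/4}-1)e^{\eta(t-u)}$ in norm. Its diagonal entry in direction $(\mathbf e,0)$ is thus at least $\frac12e^{\eta(t-u)}$.

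Let $t$ lie in the second half of $I$. In the variation-of-constants formula all contributions to this coordinate have the same sign. Keeping only those from the first quarter of $I$ gives

$$
|\mathbf e^\top(x_t-x_t')|\ge\tfrac18|\xi-\xi'|\,\sqrt\Delta\;e^{j^2/4}\inf_I\sigma .
$$

On the other hand, quietness gives $\int_I|\mathbf e^\top(x_t-x_t')|^2dt\le4s_j\Delta$. By (H3) and (5),

$$
|\xi-\xi'|\lesssim2^{Cj}e^{-j^2/4}.
$$

The set of values of $\xi$ that make $I$ quiet has at most this diameter, and so at most this Gaussian measure. There are at most $2^{Cj}$ windows in $T_j$ for $j\ge1$. Summing over $j\ge j_0$, with $j_0$ a large multiple of $\log D$, proves the lemma. ∎

### A.2 Proof of Theorem 1 and Corollary 2

*Proof of Theorem 1.* We compare the trajectory with a solution of the relaxation. One identity for their gap gives a crude bound at all times. A second gives a better bound on quiet windows, through Lemma 6. We then interpolate between the two.

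**Step 1 (Identities for the gap).** Choose $\nu$ with $\mathbb E_\nu g=r^\star$, optimal for (1) if $r^\star=0$. Let $y_\nu$ and $\Sigma$ be its mean and covariance. Since $\|r^\star\|\le\|g(0)\|$, assumption (H4) gives $\mathbb E_\nu\|y\|^2\lesssim1$. Put

$$
z_t=y_t-y_\nu,\qquad R_t=L_t(x_t)-\mathbb E_\nu L_t .
$$

Because $L_t$ is quadratic, both Taylor's formula and the trapezoid rule are exact:

$$
R_t=z_t^\top\nabla L_t(x_t)-\tfrac12z_t^\top H_tz_t-\tfrac12\operatorname{tr}(H_t\Sigma), \tag{8}
$$

$$
R_t=\tfrac12z_t^\top\nabla L_t(x_t)+\tfrac12z_t^\top\nabla L_t(y_\nu)-\tfrac12\operatorname{tr}(H_t\Sigma). \tag{9}
$$

The last two terms of (9) are $\lesssim(a_t+\|\lambda_t\|)\sqrt{w_t}$ in absolute value. They grow only linearly in the sample.

Up to a possible explosion time, Itô's formula gives

$$
z_t^\top\nabla L_t(x_t)\,dt=-d\big(\tfrac12\|z_t\|^2-N_t\big)+\rho_t\,dt, \tag{10}
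$$

where

$$
N_t=\int_0^t\sigma_uz_u^\top dW_u,\qquad \rho_t=z_t^\top b-c\,g^\top J_gz_t+\tfrac12\sigma_t^2\operatorname{rank}\Pi.
$$

We have $J_g(x_t)z_t=2g(x_t)-2g(y_\nu)-J_g(y_\nu)z_t$. Completing the square shows that $-g^\top J_gz_t\lesssim w_t$. With (H2), this gives the upper bound $\rho_t\lesssim w_t/\delta_t$.

Finally, let $\mu_t=\lambda_t-r^\star\int_0^tG_u\,du$, so that $\dot\mu_t=G_t(g-r^\star)$. By (3), $\lambda_t^\top(g-r^\star)\ge\mu_t^\top\dot\mu_t/G_t$. Since $1/G_t$ decreases and $\mu_0=0$,

$$
\frac{\|\mu_t\|^2}{2G_t}+\int_0^ta_u\big(f(x_u)-\mathbb E_\nu f\big)du\le\int_0^tR_u\,du. \tag{11}
$$

**Step 2 (A priori bounds).** Let $K_t=1+\sup_{u\le t}\|\lambda_u\|/\Gamma_u$. By (H4),

$$
\int_0^tG_uw_u\,du\le\omega^\top\lambda_t+(B+1)\int_0^tG_u\,du\lesssim K_t\Gamma_t.
$$

Applying this at the right endpoint of $T_j\cap[0,t]$ yields

$$
\int_{T_j\cap[0,t]}w_u\,du\lesssim K_t\delta_j .
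$$

By Cauchy–Schwarz and geometric summation, which uses $p>2$,

$$
\int_0^t(a_u+\|\lambda_u\|)\sqrt{w_u}\,du\lesssim K_t^{3/2}s_t^2,\qquad \int_0^t\Big(a_u+\frac1{\delta_u}\Big)w_u\,du\lesssim K_ts_t^2 .
$$

Also $\langle N\rangle_t\lesssim K_t$. Let $\zeta=\sup_t(|N_t|-\frac12\langle N\rangle_t)$. The exponential martingale inequality gives $\mathbb P(\zeta>\ell)\le2e^{-\ell}$.

Combining (9), (10), and (11), we obtain

$$
\frac{\|\mu_t\|^2}{2G_t}+\frac{\|z_t\|^2}4\lesssim\zeta+K_t^{3/2}s_t^2 .
$$

Divide by $s_t^2=\Gamma_t^2/G_t\ge1$ and take the supremum over earlier times. This gives $K_t^2\lesssim\zeta+K_t^{3/2}$, hence $K_t\lesssim1+\zeta$.

Thus $(y_t,\lambda_t)$ cannot explode before time $1$. Neither can $(I-\Pi)x_t$, whose drift has linear growth on compact time intervals. This proves existence.

From now on, work on the event that $\zeta\le\log(4D)$ and the conclusion of Lemma 6 holds. It has probability at least $1-1/D$, and on it

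$$
\|\lambda_t\|\lesssim\Gamma_t,\qquad \|y_t\|\lesssim s_t,\qquad |N_t|\lesssim1,\qquad \int_{T_j}w_t\,dt\lesssim\delta_j. \tag{12}
$$

**Step 3 (Interpolation).** Call a window in $T_j$ *good* if it is quiet and $j\ge j_0$, and *bad* otherwise. Define a continuous function $\chi$, affine on each window, by setting $\chi=1/2$ at the endpoints of bad windows and $\chi=1$ at all other endpoints. Then $\chi=1/2$ on bad windows, and $|\dot\chi|\le1/\Delta_j$ on $T_j$.

We claim that

$$
\big|\{t\in T_j:\chi_t<1\}\big|\lesssim\delta_j/s_j. \tag{13}
$$

For $j<j_0$ this holds because $s_j\lesssim1$. For $j\ge j_0$, the bad windows have total length at most $(\kappa s_j)^{-1}\int_{T_j}w\lesssim\delta_j/s_j$. Including their neighbors and the two end windows of $T_j$ proves (13).

Add $(2\chi_t-1)$ times (8) to $(2-2\chi_t)$ times (9). The first weight vanishes on bad windows, and Lemma 6 applies on good ones. Hence, for $t\in T_j$,

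$$
R_t-\chi_tz_t^\top\nabla L_t(x_t)\lesssim\frac{j^2}{\Delta_j}w_t+\Gamma_j\sqrt{w_t}\,\mathbf 1_{\{\chi_t<1\}} .
$$

By (5), (12), (13), and Cauchy–Schwarz, the integral of the right side over $T_j$ is

$$
\lesssim j^2s_j^{3/2}+\Gamma_j\delta_js_j^{-1/2}=(j^2+1)s_j^{3/2}.
$$

For the remaining term we use (10). The process $\frac12\|z_t\|^2-N_t$ is absolutely continuous, so we may integrate by parts pathwise even though $\chi$ is not adapted:

$$
\int_0^t\chi_uz_u^\top\nabla L_u(x_u)\,du\le\tfrac12\|z_0\|^2+|N_t|+\int_0^t|\dot\chi_u|\big(\tfrac12\|z_u\|^2+|N_u|\big)du+\int_0^t\chi_u\rho_u\,du .
$$

The contribution of $T_j$ to the last two integrals is $\lesssim\delta_j/\Delta_j+1\lesssim s_j^{3/2}$. Summing over $j$ gives

$$
\int_0^tR_u\,du\lesssim s_t^{3/2}\big(1+\log(1/\delta_t)\big)^2. \tag{14}
$$

**Step 4 (Rates).** For $t\ge1/2$, the integral $\int_0^ta_u\,du$ is comparable to $s_t^{5/3}$. By (12), $\int_0^ta_uw_u\,du\lesssim s_t^{5/3}$. This proves the second-moment bound.

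Dropping the first term of (11) and using (14) gives

$$
\mathbb E_{\nu_t}f-\mathbb E_\nu f\lesssim s_t^{-1/6}\big(1+\log(1/\delta_t)\big)^2 .
$$

Bounding the second term of (11) in absolute value instead gives $\|\mu_t\|^2/G_t\lesssim s_t^{5/3}$ for all $t<1$. Equivalently,

$$
\|\mu_t\|\lesssim\Gamma_ts_t^{-1/6}.
$$

This controls the multiplier, because $(p-1)\delta_t^{p-1}\lambda_t-r^\star=(p-1)\mu_t/\Gamma_t-\delta_t^{p-1}r^\star$.

For the residual, integration by parts gives

$$
\int_0^ta_u\big(g(x_u)-r^\star\big)du=\frac{a_t}{G_t}\mu_t+(p-q)\int_0^t\frac{a_u}{\Gamma_u}\mu_u\,du .
$$

The right side has norm $\lesssim s_t^{3/2}$, so $\|\mathbb E_{\nu_t}g-r^\star\|\lesssim s_t^{-1/6}$. Since $s_t^{-1/6}=(1-t)^{(p-2)/12}$, the theorem follows. ∎

*Proof of Corollary 2.* Almost surely, the first two moments of $\nu_t$ are bounded. By Theorem 1, each of their limit points is the moment pair of a solution of (1). The quantity $\mathbb E_{\nu_t}\|M(y-y^\star)\|^2$ is affine in these moments and vanishes at every limit point, so it tends to zero. For the last statement take $M=I$ and use Jensen's inequality and continuity of $g$. ∎

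### A.3 Proof of Theorem 3

Write $J_*=J_g(y^\star)$, and let $H_*$ be the positive definite Hessian in the statement, acting on the range of $\Pi$. Put $z_t=y_t-y^\star$ and $\vartheta_t=\lambda_t/a_t-\lambda^\star$. We have

$$
f(y)+{\lambda^\star}^{\!\top}g(y)=f(y^\star)+\tfrac12(y-y^\star)^\top H_*(y-y^\star),
$$

so (1) is exact. Corollary 2 gives $\mathbb E_{\nu_t}\|y-y^\star\|^2\to0$.

We argue along a fixed trajectory on which this limit holds and (12) holds for some $D$. Let $\tilde z_t=z_t+\Pi\int_t^1\sigma_u\,dW_u$. Then $\tilde z_t-z_t\to0$, and

$$
\dot{\tilde z}_t=-a_t\big(H_*z_t+J_g(x_t)^\top\vartheta_t\big)+\Pi b-cJ_g^\top g,\qquad
\dot\vartheta_t=\frac{G_t}{a_t}g-\frac q{\delta_t}(\vartheta_t+\lambda^\star). \tag{15}
$$

We use repeatedly that $1/\delta_t$ and $s_t$ are at most $\sqrt{G_t}$, that $\sqrt{G_t}=o(a_t)$, and that $a_t=o(\Gamma_t)$.

**Step 1 (The state comes close to the optimum).** The block $T_j$ carries at least a fixed fraction of the weight $\int a$ accumulated by its end. The average of $\|z_t\|^2$ over $T_j$ therefore tends to zero.

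Divide $T_j$ into $\lceil s_j\rceil$ equal intervals, whose length $\ell_j$ is comparable to $G_j^{-1/2}$. On one of them, $I_j$, the average of $\|z_t\|^2$ is $o(1)$. Choose $t_j\in I_j$ with $z_{t_j}\to0$. On $I_j$, the vector $a_t\vartheta_t=\lambda_t-a_t\lambda^\star$ varies by $O(G_j\ell_j)=o(a_j)$.

Take a smooth $\psi\ge0$ supported in $I_j$, with $\int\psi=1$, $\psi=O(\ell_j^{-1})$, and $\dot\psi=O(\ell_j^{-2})$. Integrate the first equation of (15) against $\psi$.

The left side equals $-\int\dot\psi\,\tilde z=O(\ell_j^{-1})=o(a_j)$. The term $a_tH_*z_t$ contributes $o(a_j)$, and the model drift contributes $O(1/\delta_j)$. The penalty contributes $O(s_j)$, since $\|J_g^\top g\|=O(s_jw_t)$ by (12). What remains is

$$
\big(J_*^\top+o(1)\big)\,a_{t_j}\vartheta_{t_j}=o(a_j).
$$

As $J_*^\top$ is injective, $\vartheta_{t_j}\to0$.

**Step 2 (It stays close).** Define

$$
d_t=\tilde z_t+H_*^{-1}J_*^\top\vartheta_t,\qquad S=J_*H_*^{-1}J_*^\top\succ0 .
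$$

Choose $\beta\in(0,1]$ with $\beta\|J_*\|\le\lambda_{\min}(S)/2$. In the region $\{\|d\|\le\beta\varepsilon,\ \|\vartheta\|\le\varepsilon\}$, equations (15) become, as $t\to1^-$,

$$
\dot d_t=-a_t\big[H_*d_t+O(\varepsilon^2)+o(1)\big],
$$

$$
\dot\vartheta_t=\frac{G_t}{a_t}\big[-S\vartheta_t+J_*d_t+O(\varepsilon^2)+o(1)\big].
$$

Fix a small $\varepsilon>0$. For $t$ close enough to $1$, the norm $\|d_t\|$ strictly decreases on the face $\|d\|=\beta\varepsilon$, and $\|\vartheta_t\|$ strictly decreases on the face $\|\vartheta\|=\varepsilon$. The region is then forward invariant.

By Step 1, the trajectory lies in this region at times arbitrarily close to $1$, so it eventually remains there. Since $\varepsilon$ was arbitrary, $z_t\to0$ and $\vartheta_t\to0$. ∎

### A.4 Proof of Proposition 4

Almost surely, the conclusion of Lemma 6 holds for some $D$. Suppose that $y_t\to y_1$ and $r=g(y_1)\ne0$. Then $(p-1)\lambda_t/\Gamma_t\to r$ and $a_t/\Gamma_t\to0$.

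All sufficiently late windows are quiet, and $j^2/(\Delta_j\Gamma_j)\le4j^2s_j^{-1/2}\to0$. Lemma 6 therefore implies that $r^\top g$ is convex.

The drift of $y_t$ equals

$$
-\frac{\Gamma_t}{p-1}\big(\nabla(r^\top g)(y_1)+o(1)\big).
$$

Since $\int_0^1\Gamma_t\,dt=\infty$, while both $y_t$ and the noise integral converge, this gradient must vanish. Thus $r^\top g\ge\|r\|^2>0$ everywhere, which contradicts the existence of a zero of $g$. ∎

### A.5 Proof of Proposition 5

For the constraint (4),

$$
J_g^\top g=2(x-1)\big(x+\tfrac34\big)\big(x+\tfrac14\big).
$$

On $(-1,-1/2)$ this has the sign of $x-x^\circ$, where $x^\circ=-3/4$.

*Part 2.* The event $\{|x_0-x^\circ|<0.1,\ \sup_{t\le1}|\sigma W_t|<0.1\}$ has positive probability. On it, the differentiable process $x_t-\sigma W_t$ cannot move away from $x^\circ$ when its distance from $x^\circ$ lies in $[0.1,0.15]$. Hence $|x_t-x^\circ|<0.2$ for all $t<1$.

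*Part 1.* Fix $T<1$. The constant path $x^\circ$ on $[0,T]$ solves (2) for a suitable continuous driving path. Solutions depend continuously on the initial point and the driving path, and both have full support. So, with positive probability, $x_t$ stays as close to $x^\circ$ as we wish on $[0,T]$. Independently, the Brownian increments after $T$ are as small as we wish with positive probability.

Suppose $p<2$. While $x_t\in(-1,-1/2)$, the drift is $O(1+\int_0^tG_u\,du)$, which is integrable on $[0,1)$. For $T$ close to $1$, the trajectory therefore remains near $x^\circ$ and converges.

Suppose $p=2$. We use the change of variables of Kurtz and Davydov, $\tau=-\log(1-t)$ and $\eta=(1-t)\lambda$. Without the noise and the vanishing penalty term, the dynamics are

$$
\frac{dx}{d\tau}=-J_g(x)^\top\eta,\qquad \frac{d\eta}{d\tau}=g(x)-\eta .
$$

The point $(x^\circ,g(x^\circ))$ is an equilibrium. Its linearization has the eigenvalue $-1$ and, in the coordinates $(x,J_g(x^\circ)^\top\eta)$, the block

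$$
\begin{pmatrix}7/8&-1\\21/8&-1\end{pmatrix}.
$$

This block has trace $-1/8$ and determinant $7/4$, so the equilibrium is exponentially stable.

On the event described above, the state at time $T$ is close to $(x^\circ,T\,g(x^\circ))$. Replacing $x_t$ by $x_t-\sigma(W_t-W_1)$ turns the later dynamics into this stable ODE plus a perturbation. Near the equilibrium, the perturbation is uniformly small and tends to zero. For $T$ close to $1$, a quadratic Lyapunov function for the linearization then gives $x_t\to x^\circ$. ∎
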